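\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cp}{\mathbb C_+}
\newcommand{\Cc}{\overline{\mathbb C}_+}

\begin{document}

\title{Filter Bandwidth Thresholds for Moving-Window Composite Learning Control With Application to Inverted Pendulums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model reference composite learning control (MRCLC) integrates a modelling error over a window of length $\tau$, and takes the required derivative from a filter of bandwidth $\omega$. Its original analysis treats the filter as exact. This paper determines how large $\omega$ must be when the window keeps moving. For every periodic $\mathcal C^1$ regressor that excites each window, an explicit finite bandwidth gives local exponential convergence, without residual error, at all gains. For sufficiently slow smooth periodic regressors with $N$ components and nonvanishing Wronskian, the deciding quantity is $N^2/(\omega\tau)$. If the weight of the prediction error exceeds an explicit value, there are constants $0<h_-\le h_+<\infty$ with the following property as $\omega\to\infty$. The loop is locally exponentially stable at every learning rate when this ratio stays a fixed amount below $h_-$, and unstable at some large learning rate when it stays a fixed amount above $h_+$. For the second-order filter of MRCLC, the constants coincide for all but countably many damping factors. As the weight grows, they tend to the delay margin of a double integrator under proportional-derivative control. If the weight is below a second explicit value, one bandwidth serves every $N$. The thresholds are evaluated for an inverted pendulum.
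\end{abstract}

\section{Introduction}

Prediction errors are a standard means of improving parameter estimation in adaptive control. \emph{Composite adaptation} forms them from filtered signals \cite{SL}, and \emph{concurrent learning} forms them from stored samples \cite{CJ}. The \emph{model reference composite learning control} (MRCLC) of Pan, Pan and Yu \cite{PPY} forms them from an integral over a moving window. This integral contains a derivative of the tracking error, which is replaced by the output of a second-order filter. The stability theorem of \cite{PPY} assumes that the replacement is exact.

Other work treats the derivative in three ways. A fast filter can be regarded as a small perturbation, which leads to practical stability \cite{PY16}. An adaptive derivative estimator can be combined with the purging of old data, which gives asymptotic convergence under persistent excitation \cite{KRCD}. Finally, the law can be changed by filtering or integrating both sides of the regression, which removes the mismatch \cite{SL,PKD,PY18}. Neglected dynamics in the \emph{plant} are known to destabilize adaptive loops at high gain or high reference frequency \cite{RVAS}, and a sharp boundary is known for slow adaptation \cite{RK}. None of these results says what bandwidth the law of \cite{PPY} needs.

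This paper answers that question for the moving window. One might expect a filter that is much faster than the reference to be enough. It is not. With a heavily weighted prediction error, stability at all learning rates requires a bandwidth of order $N^2/\tau$, where $N$ is the number of parameters and $\tau$ is the window length, even as the reference speed tends to zero. Theorem 1 gives explicit sufficient bandwidths that do not depend on the gains. Theorem 2 gives the asymptotic thresholds for slow periodic regressors with nonvanishing Wronskian. All stability statements are local.

The mechanism is as follows. On a slow reference, the directions that adapt quickly fit a polynomial to the window data, and the controller feeds back its value at the newest instant. A fit with $k$ coefficients resolves times of order $\tau/k^2$ at the end of the window, so the loop creates its own high frequencies. This endpoint scaling is classical \cite{Sz}, as is moving polynomial regression \cite{SG}. Legendre coordinates for a moving window also appear in \cite{VKE}. The contribution here is the reduction of the adaptive loop to such fits, uniformly in the learning rate, and the resulting thresholds.

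Throughout, $|\cdot|$ is the Euclidean norm, $w^{\mathsf H}$ is the conjugate transpose, and $\Cp$ and $\Cc$ are the open and closed right half-planes. For a transfer function, $\|G\|_\infty:=\sup_{\Cc}|G|$. The notation $f\lesssim g$ means that $f$ is at most a constant times $g$, and $f\asymp g$ means that $f\lesssim g\lesssim f$. For an index set $I$, $w_I$ is the corresponding subvector.

\section{Problem Formulation}

Consider the plant $\dot x=\Lambda x+b(W^{*T}\Phi(x)+u)$, where $b=[0,\dots,0,1]^T$, $\Phi:\mathbb R^n\to\mathbb R^N$ is known and $\mathcal C^1$, and $W^*$ is unknown. Let $x_r$ be the reference state, $e:=x-x_r$ and $\tilde W:=W^*-\hat W$. The control law of \cite{PPY} yields
\begin{equation}\label{err}
\dot e=Ae+b\tilde W^T\Phi(x),\qquad A^TP+PA=-Q,
\end{equation}
with $A$ Hurwitz and $P,Q>0$. The last component of $e$ is filtered as $\hat e_n=F(s/\omega)e_n$. Here $F$ is rational and strictly proper, is realized with a Hurwitz state matrix, and satisfies $F(0)=1$. Thus $\dot{\hat e}_n$ is available. The filter of \cite{PPY} is
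\begin{equation}\label{second}
F(s)=1/(s^2+2\zeta s+1),\qquad \zeta>0.
\end{equation}
With a learning rate $\gamma>0$, a weight factor $k_w>0$ and $\Theta(t):=\int_{t-\tau}^t\Phi\Phi^Tdt'$, the implemented law is
\begin{equation}\label{law}
\dot{\hat W}=\gamma\,\mathrm{proj}\big(e^TPb\,\Phi+k_w\epsilon\big),\qquad
\epsilon(t):=\int_{t-\tau}^t\Phi\,\big(\dot{\hat e}_n+\hat W^T\Phi-b^TAe\big)dt'-\Theta(t)\hat W(t).
\end{equation}
In terms of the filter error $\xi:=e_n-\hat e_n$, equation (\ref{err}) gives
\begin{equation}\label{eps}
\epsilon(t)=\Theta(t)\tilde W(t)-\int_{t-\tau}^t\Phi\,\dot\xi\,dt'.
\end{equation}

In \cite{PPY}, the law (\ref{law}) runs until the most exciting window has been found, and that window is then frozen. Freezing turns the last integral into a constant vector. Unless this vector vanishes, $(e,\tilde W)\to0$ is impossible, since it would give $\dot{\hat W}$ a nonzero limit. This paper studies the law with the window left moving, for which zero error is an exact solution at every bandwidth.

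It is assumed that $W^*$ is interior to the projection set, that $x_r$ is $\mathcal C^1$, and that $\Phi(x_r(t)+e)$ is $T$-periodic in $t$ for every $e$. Put $\Psi(t):=\Phi(x_r(t))$. Near zero error the projection is inactive. The loop is then a periodic retarded functional differential equation for $e$, $\tilde W$ and the filter state.

\textbf{Definition 1}: The loop is \emph{stable} if the zero solution of this equation is locally exponentially stable. It is \emph{unstable} if the zero solution is not Lyapunov stable.

\textbf{Definition 2}: A smooth periodic function $\phi:\mathbb R\to\mathbb R^N$ is \emph{regular} if its Wronskian matrix $[\phi,\phi',\dots,\phi^{(N-1)}]$ is invertible everywhere. It is \emph{traversed at speed} $\nu>0$ if $\Psi(t)=\phi(\nu t)$.

The harmonics $\cos j\theta,\sin j\theta$, $1\le j\le m$, with or without the constant function, are regular because they form a fundamental system of a linear differential equation. Hence regular functions exist for every $N$. The objective is to find the bandwidths at which the loop is stable for every $\gamma>0$.

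\section{Bandwidth Analysis of Composite Learning}

\subsection{Review of Previous Results}

If $\dot\xi$ is dropped from (\ref{eps}), then $e^TPe/2+|\tilde W|^2/(2\gamma)$ is nonincreasing for all gains \cite{PPY}. To retain $\dot\xi$, linearize the loop at zero:
\begin{equation}\label{lin}
\dot{\tilde W}(t)=-\gamma\Psi(t)v(t)-\gamma k_w\int_0^\tau\Psi(t-r)\big[\Psi(t-r)^T\tilde W(t)-\dot\xi(t-r)\big]dr.
\end{equation}
Here $y:=\Psi^T\tilde W$, $v:=b^TPe=H(s)y$ and $\xi=J(s)y$, where
\[
H(s):=b^TP(sI-A)^{-1}b,\qquad G(s):=s\,b^T(sI-A)^{-1}b,\qquad J(s):=\frac{1-F(s/\omega)}{s}\,G(s).
\]
Define
\[
c_F:=\|(1-F)/s\|_\infty,\qquad m_F:=\|1-F\|_\infty,\qquad c_0:=c_F\|G\|_\infty,\qquad \beta:=b^TPb/k_w.
\]
With $w=(sI-A)^{-1}b$ one has $2\re H=w^{\mathsf H}(2P\re s+Q)w$. Also $sH\to b^TPb$ and $G\to1$ as $|s|\to\infty$. Therefore, on $\Cc$,
\begin{equation}\label{tf}
\re H>0,\qquad |H|\asymp(1+|s|)^{-1},\qquad |J|\le c_0/\omega,\qquad |sJ|\le m_F\|G\|_\infty.
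\end{equation}

The following standard facts are used.

\emph{Floquet theory} \cite[Chs.~8 and 10]{HV}. A number $\lambda$ is an \emph{exponent} if the linearized loop has a nonzero complex solution equal to $e^{\lambda t}$ times a $T$-periodic function. If all exponents satisfy $\re\lambda<\alpha$, then all linearized solutions are $O(e^{\alpha't})$ for some $\alpha'<\alpha$. The nonlinear loop is stable if no exponent lies in $\Cc$, and unstable if one lies in $\Cp$.

\emph{Delay margins} \cite{CG}. The function $\beta q+e^{-q}$ has no zero in $\Cc$ if $\beta>2/\pi$, and has a zero in $\Cp$ if $0<\beta<2/\pi$. The function $p^2+(1+2\zeta p)e^{-hp}$ has no zero in $\Cc$ if $0\le h<h_0(\zeta)$, and has a zero in $\Cp$ if $h>h_0(\zeta)$, where
\begin{equation}\label{h0}
h_0(\zeta):=\frac{\arctan(2\zeta\vartheta)}{\vartheta},\qquad \vartheta:=\Big(2\zeta^2+\sqrt{4\zeta^4+1}\Big)^{1/2}.
\end{equation}

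\emph{Signal norms}. For signals equal to $e^{\lambda t}$ times a $T$-periodic function, with $\alpha:=\re\lambda\ge0$, put $\langle f,g\rangle:=T^{-1}\int_0^Te^{-2\alpha t}f^{\mathsf H}g\,dt$. For signals that vanish for $t<0$, and a given $\alpha>0$, put $\langle f,g\rangle:=\int_0^\infty e^{-2\alpha t}f^{\mathsf H}g\,dt$. In both spaces $\|\cdot\|$ denotes the associated norm. By Parseval's theorem, transfer functions act as multipliers on the line $\re s=\alpha$. In particular, delays do not increase the norm. For real periodic $\rho\in\mathcal C^1$, integration by parts gives
\begin{equation}\label{parts}
\re\langle f,\rho\dot f\rangle=\langle f,(\alpha\rho-\dot\rho/2)f\rangle.
\end{equation}

\subsection{Legendre Coordinates of the Window}

Let $\mathsf P_j$ be the Legendre polynomials. The functions $\ell_j(r):=\sqrt{(2j+1)/\tau}\,\mathsf P_j(1-2r/\tau)$, $j\ge0$, are orthonormal on $[0,\tau]$, and $\sum_{j<k}\ell_j(0)^2=k^2/\tau$. Put $\ell:=[\ell_0,\dots,\ell_{N-1}]^T$ and
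\[
L_j(s):=\int_0^\tau\ell_j(r)e^{-sr}dr,\qquad K_k(s):=\sum_{j<k}\ell_j(0)L_j(s).
\]
The filter $K_k$ fits a polynomial of degree less than $k$ to the window and returns its newest value.

\textbf{Lemma 1}: For $k\ge1$ and $s\in\Cc$, with implied constants depending only on $\tau$,
\begin{gather}
\sum_{j<k}|L_j|^2\le\tau,\qquad \sum_{j<k}|sL_j|^2\le 8k^2/\tau,\label{Lb}\\
|sK_k|\lesssim k^2,\qquad (1+|s|)|K_k|\lesssim|s|+k^{3/2}.\label{Kb}
\end{gather}
Moreover, $K_k(s)\to1-e^{-q}$ along any sequence with $k\to\infty$, $s\in\Cc$ and $k^2/(\tau s)\to q\in\mathbb C$.

\emph{Proof:} The first bound in (\ref{Lb}) is Bessel's inequality. For $s=2iz/\tau$ with $z>0$, one has $|sL_j|=2\ell_j(0)|S_j(z)|$, where $S_j(z)/z$ is the spherical Bessel function of order $j$ \cite[Ch.~10]{NIST}. Thus
\begin{equation}\label{bes}
\sum_j(2j+1)S_j^2/z^2\le1.
\end{equation}
The function $S_j$ solves $S''+(1-j(j+1)/z^2)S=0$. Hence $S_j'^2+(1-j(j+1)/z^2)S_j^2$ is nondecreasing. Its limit is $1$, because $S_j$ and $S_j'$ approach $\sin(z-j\pi/2)$ and its derivative. It follows that
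\begin{equation}\label{son}
S_j^2\le1+j(j+1)S_j^2/z^2.
\end{equation}
Summing and using (\ref{bes}) gives $\sum_{j<k}(2j+1)S_j^2\le2k^2$. This is the second bound in (\ref{Lb}) on the imaginary axis, and the maximum principle for bounded analytic functions extends it to $\Cc$. The Cauchy--Schwarz inequality now gives $|K_k|\le k$ and $|sK_k|\lesssim k^2$.

Next, $\sum_{j<k}(2j+1)\mathsf P_j=\mathsf P_k'+\mathsf P_{k-1}'$. One integration by parts yields
\begin{equation}\label{cd}
1-K_k=\frac12\Big(\frac{sL_k}{\ell_k(0)}+\frac{sL_{k-1}}{\ell_{k-1}(0)}\Big).
\end{equation}
By (\ref{bes}) and (\ref{son}), $S_j^2\le j+1$. Inserting this in (\ref{son}) gives $z^2S_j^2\le z^2+(j+1)^3$. So $sK_k/(s+k^{3/2})$ is bounded uniformly in $k$ on the axis, and hence on $\Cc$. This completes (\ref{Kb}).

Finally, repeated integration by parts gives
\[
\frac{sL_j}{\ell_j(0)}=B_j\Big(\frac{-1}{\tau s}\Big)-(-1)^je^{-s\tau}B_j\Big(\frac1{\tau s}\Big),\qquad
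B_j(w):=\sum_{m=0}^j\frac{w^m}{m!}\prod_{l=0}^{m-1}\big(j(j+1)-l(l+1)\big).
\]
By dominated convergence, $B_j(\pm1/(\tau s))\to e^{\pm q}$ for $j=k$ and $j=k-1$. The two terms containing $e^{-s\tau}$ have opposite signs in (\ref{cd}), and $|e^{-s\tau}|\le1$. They therefore cancel in the limit. \hfill$\Box$

\textbf{Lemma 2}: Let a regular $\phi$ be traversed at a small speed $\nu$. Then $\Psi(t-r)=U(t)\psi(t,r)$ for $0\le r\le\tau$, where $U$ and $\psi$ are periodic in $t$ and, uniformly in $t$ and $r$,
\[
\psi=\ell(r)+O(\nu),\qquad \dot U^T=(D+O(\nu))U^T,\qquad U^TU=\diag\big(\nu^{2j}d_j(t)\big)_{j=0}^{N-1}.
\]
Here $d_j\asymp1$ and $\dot d_j=O(\nu)$. The constant matrix $D$ is strictly upper triangular, and every entry of its first superdiagonal is nonzero.

\emph{Proof:} Let $\mathcal W(\theta)$ be the Wronskian matrix and $\Sigma:=\diag(\nu^j)$. Taylor's formula gives
\[
\phi(\theta-\nu r)=\mathcal W(\theta)\,\Sigma E\,\big(\ell(r)+O(\nu)\big),
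\]
where the invertible lower triangular matrix $E$ expresses the monomials $(-r)^j/j!$ through $\ell$. The first derivatives of the remainder in $r$ and $\theta$ are also $O(\nu)$.

The matrix $\Sigma E\Sigma^{-1}$ is polynomial in $\nu$ and has constant nonzero determinant. Gram--Schmidt orthogonalization therefore gives $\mathcal W\Sigma E\Sigma^{-1}=V\diag(\sqrt{d_j})R$, with $V$ orthogonal and $R$ unit upper triangular. All factors are periodic in $\theta$ and smooth in $(\theta,\nu)$ up to $\nu=0$. Set $\theta=\nu t$ and $U:=V\diag(\sqrt{d_j})\Sigma$. Since $\Sigma^{-1}R\Sigma=I+O(\nu)$, the function $\psi:=U(t)^{-1}\Psi(t-r)$ satisfies $\psi=\ell+O(\nu)$, $\partial_r\psi=\ell'+O(\nu)$ and $\partial_t\psi=O(\nu)$.

The identity $(\partial_t+\partial_r)\Psi(t-r)=0$ gives $U^{-1}\dot U\psi=-\ell'+O(\nu)$. Multiplying by $\ell^T$ and integrating over $r$ proves the claim with $D_{ij}=-\int_0^\tau\ell_i\ell_j'dr$. The stated form of $D$ holds because $\ell_j'$ has degree exactly $j-1$. \hfill$\Box$

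\subsection{A Bandwidth That Suffices for All Gains}

\textbf{Theorem 1}: Consider the loop (\ref{err}), (\ref{law}).

(a) Suppose that $\int_{t-\tau}^t\Psi\Psi^T>0$ for all $t$, and choose $M\ge0$ with $\tau^2\int_{t-\tau}^t\dot\Psi\dot\Psi^T\le M^2\int_{t-\tau}^t\Psi\Psi^T$ for all $t$. The loop is stable for all $\gamma,k_w>0$ if
\[
\omega\tau>c_0\big(2+4M+M\sqrt{1+2M}\big).
\]

(b) Suppose that $\omega\tau>2\sqrt2\,c_0N^2$, and let a regular $\phi$ be traversed at speed $\nu$. There is $\nu_0>0$ such that the loop is stable for all $\nu<\nu_0$ and all $\gamma,k_w>0$.

\emph{Proof:} Take a solution belonging to an exponent in $\Cc$. Then $\tilde W\ne0$, because $A$ and the filter are Hurwitz. Put $Y_r(t):=\Psi(t-r)^T\tilde W(t)$ and $\mathcal E:=\int_0^\tau\|Y_r\|^2dr$, so that $Y_0=y$. By (\ref{parts}) and (\ref{tf}), both $\re\langle\tilde W,\dot{\tilde W}\rangle$ and $\re\langle y,v\rangle$ are nonnegative. Hence (\ref{lin}) and (\ref{tf}) give two inequalities that contain no gain:
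\begin{equation}\label{en}
\mathcal E\le\re\int_0^\tau\langle Y_r,\dot\xi(\cdot-r)\rangle dr,\qquad \|\xi\|\le\frac{c_0}{\omega}\|y\|.
\end{equation}

Firstly, consider (a). One has $\mathcal E>0$ and $\int_0^\tau\|\partial_rY_r\|^2dr\le M^2\mathcal E/\tau^2$. Comparing $\|Y_r\|^2$ with its mean over $r$ gives $\|Y_r\|^2\le(1+2M)\mathcal E/\tau$. Integration by parts in $r$ turns (\ref{en}) into
\[
\mathcal E\le\Big(\|Y_0\|+\|Y_\tau\|+M\sqrt{\mathcal E/\tau}\Big)\|\xi\|
\le\frac{c_0}{\omega\tau}\big(2+4M+M\sqrt{1+2M}\big)\mathcal E,
\]
which is a contradiction.

Secondly, consider (b), and put $a:=U^T\tilde W\ne0$. Lemma 2 gives $\mathcal E=(1+O(\nu))\|a\|^2$ and $\|y\|\le(N/\sqrt\tau+O(\nu))\|a\|$. The integral in (\ref{en}) equals $\sum_{j<N}\langle a_j,sL_j\xi\rangle+O(\nu)\|a\|^2$. By (\ref{Lb}), this forces $1\le2\sqrt2\,c_0N^2/(\omega\tau)+O(\nu)$, which fails for small $\nu$. \hfill$\Box$

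In (a), a finite $M$ exists by periodicity. Its value is unchanged by invertible linear changes of the regressor, so the bound does not involve the excitation level.

\subsection{The Limiting Characteristic Function}

For $k\ge0$, define
\[
C_j:=sJL_j-\frac{\ell_j(0)}{k_w}H,\qquad Z_k:=1+\frac{k^2}{\tau k_w}H,\qquad
\Delta_k:=1-\sum_{j<k}\ell_j(0)C_j=Z_k-sJK_k.
\]
The function $\Delta_k$ will describe the loop when $k$ directions adapt quickly. For $0<h\le\infty$, define
\[
X_h(q):=1+\beta q-\big(1-F(h/q)\big)(1-e^{-q}),\qquad\text{so that}\quad X_\infty(q)=\beta q+e^{-q}.
\]
Lemma 1 and the limits of $sH$ and $G$ show that, for $s\in\Cc$,
\begin{equation}\label{lim}
\Delta_k(s)\to X_h(q)\quad\text{if}\quad \omega\to\infty,\quad \frac{k^2}{\omega\tau}\to h\in(0,\infty],\quad \frac{k^2}{\tau s}\to q\in\Cc\setminus\{0\}.
\end{equation}
Since this holds along all such sequences, the convergence is locally uniform in $q\in\Cp$. For the filter (\ref{second}) and $q=hp$, the equation $X_h=0$ reads
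\begin{equation}\label{delay}
p^2+(1+2\zeta p)e^{-hp}+\beta hp\,(p^2+2\zeta p+1)=0.
\end{equation}
Thus $k^2/(\omega\tau)$ acts as a time delay in the reciprocal frequency $p=\omega/s$. With $\inf\emptyset=\infty$, define
\[
h_-:=\inf\{h\in(0,\infty):X_h\text{ has a zero in }\Cc\},\qquad
h_+:=\inf\{h\in(0,\infty):X_h\text{ has a zero in }\Cp\}.
\]
These numbers depend only on $F$ and $\beta$.

\textbf{Lemma 3}: One always has $1/c_F\le h_-\le h_+$. In addition:

(i) If $\beta<2/\pi$, then $h_+<\infty$.

(ii) If $\beta>m_F-1/\sqrt{12}$, then $h_-=\infty$ and $\beta>2/\pi$.

(iii) For the filter (\ref{second}), $h_\pm\to h_0(\zeta)$ as $\beta\to0$.

(iv) For the filter (\ref{second}) and each $\beta$, one has $h_-=h_+$ for all but countably many $\zeta$.

\emph{Proof:} A zero $q\in\Cc$ satisfies $1\le|1+\beta q|\le c_F(h/|q|)\min\{|q|,2\}$. Hence
\begin{equation}\label{zb}
h\ge1/c_F,\qquad |q|\le2c_Fh.
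\end{equation}
Claim (i) follows from $X_h\to X_\infty$, the first delay margin and Hurwitz's theorem.

For (ii), the inequality $\sin^{-2}z\ge z^{-2}+1/3$ and the Cauchy--Schwarz inequality give
\[
\frac{|1+i\beta\theta|^2}{|1-e^{-i\theta}|^2}\ge(\beta^2\theta^2+1)\Big(\frac1{\theta^2}+\frac1{12}\Big)\ge\Big(\beta+\frac1{\sqrt{12}}\Big)^2>m_F^2.
\]
By the maximum principle, $m_F|1-e^{-q}|<|1+\beta q|$ on $\Cc$, which excludes zeros. Also $m_F\ge1$ and $1-1/\sqrt{12}>2/\pi$.

For (iii), apply the second delay margin to (\ref{delay}) at $\beta=0$. Compactness of the zeros, given by (\ref{zb}), yields $\liminf h_-\ge h_0$. Hurwitz's theorem yields $\limsup h_+\le h_0$.

For (iv), assume $h_-<\infty$. By (\ref{zb}), $X_{h_-}$ has a zero $q_0\in\Cc$, and $q_0\ne0$ because $X_h(0)=1$. Only the case $q_0=i\theta_0$ needs proof. With $w=h/q$, the equation $X_h(q)=0$ reads
\[
w^2+2\zeta w=-\mathcal R(q),\qquad \mathcal R(q):=\frac{1+\beta q}{\beta q+e^{-q}}.
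\]
The denominator is nonzero at $q_0$, since otherwise $X_{h_-}(q_0)=0$ would force $1+\beta q_0=0$. As $w_0=h_-/q_0$ is imaginary, the equation has an analytic solution $w(q)$ near $q_0$ with $w(q_0)=w_0$.

The function $f(\theta):=(\im\mathcal R(i\theta))^2/\re\mathcal R(i\theta)$ does not depend on $\zeta$. It is real analytic on its domain, so it has countably many critical values. Suppose that $4\zeta^2$ is not one of them. Near $w_0$, $f$ is a smooth function of $w$ that equals $4\zeta^2$ when $w$ is imaginary. Thus $f-4\zeta^2=O(\re w)$, and $\re w(i\theta)$ has a simple zero at $\theta_0$. So $\im(qw(q))$ changes sign along the axis at $q_0$, and also along nearby vertical lines in $\Cp$. Hence there are points $q\in\Cp$ arbitrarily near $q_0$ at which $h=qw(q)$ is real. This gives $h_+\le h_-$. \hfill$\Box$

Call $h_1$ \emph{admissible} if $0<h_1<h_-$, or if $h_1=h_-=\infty$ and $\beta>2/\pi$. In either case, $X_h$ has no zero in $\Cc$ for $0<h\le h_1$.

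\textbf{Lemma 4}: For admissible $h_1$, there are $\delta,\omega_0>0$ with the following property. If $\omega\ge\omega_0$, $k^2\le h_1\omega\tau$, $I\subset\{k,k+1\}$ and $s\in\Cc$, then
\begin{equation}\label{sec}
|\Delta_k|\ge\delta,\qquad \re\frac{w^{\mathsf H}C_I\,\ell_I(0)^Tw}{\Delta_k}\le\frac12|w|^2\quad\text{for all } w\in\mathbb C^I.
\end{equation}

\emph{Proof:} Constants here do not depend on $k$, $s$ or $\omega$. By (\ref{tf}), $|Z_k|\ge1$ and $|Z_k|\asymp1+k^2/(1+|s|)$.

Firstly, $|\Delta_k|\ge\delta|Z_k|$ for some $\delta>0$ and all large $\omega$. Otherwise there is a sequence with $\omega\to\infty$ and $sJK_k/Z_k\to1$. By (\ref{tf}) and (\ref{Kb}),
\[
\Big|\frac{sJK_k}{Z_k}\Big|\lesssim\min\Big\{\frac{k^2}{\omega},\ \frac{k^2}{|s|},\ \frac{|s|+k^{3/2}}{k^2}\Big\}.
\]
Along the sequence, therefore, $\omega\lesssim k^2$ and $|s|\asymp k^2$, and $Z_k$ is bounded. On a subsequence (\ref{lim}) applies with $0<h\le h_1$. It gives $X_h(q)=0$, a contradiction.

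Secondly, for $k\ge1$, the bounds (\ref{tf}) and (\ref{Lb}) give $|C_I||\ell_I(0)|\lesssim k^{3/2}/(1+|s|)$. Thus $|C_I||\ell_I(0)|/|\Delta_k|\lesssim k^{-1/2}$, which proves (\ref{sec}) for all $k$ above a fixed $k_0$. For each $k\le k_0$, the functions $sJL_j$ with $j\le k+1$ tend to zero uniformly as $\omega\to\infty$. The quotient in (\ref{sec}) then tends to $-|\ell_I(0)^Tw|^2H/(k_wZ_k)$, uniformly for $s\in\Cc$ and $|w|=1$. This limit has nonpositive real part, because $\re(H\bar Z_k)\ge0$. \hfill$\Box$

\subsection{The Bandwidth Threshold}

\textbf{Theorem 2}: Fix $A$, $P$, $F$, $\tau$ and $k_w$. Consider the loop (\ref{err}), (\ref{law}) with a regular $\phi:\mathbb R\to\mathbb R^N$ traversed at speed $\nu$.

(a) For every admissible $h_1$ there is $\omega_0$, independent of $N$ and $\phi$, with the following property. If $\omega\ge\omega_0$ and $N^2\le h_1\omega\tau$, then there is $\nu_0>0$ such that the loop is stable for all $\nu<\nu_0$ and all $\gamma>0$.

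(b) For every finite $h_2>h_+$ there are $\omega_0,c_1>0$, independent of $N$ and $\phi$, with the following property. If $\omega\ge\omega_0$ and $N^2\ge h_2\omega\tau$, then there is $\nu_0>0$ such that, for every $\nu<\nu_0$, some $\gamma>0$ makes the loop unstable, with an exponent satisfying $\re\lambda\ge c_1\omega$.

\emph{Proof:} Firstly, some estimates common to both parts are derived. Fix $\omega$ and $\phi$. Consider a solution of (\ref{lin}) in either signal space, and allow an input $y_0$ by setting $y=\Psi^T\tilde W+y_0$. Put
\[
a:=U^T\tilde W,\qquad z_j:=C_j(s)y,\qquad g_j:=\gamma k_w\nu^{2j}d_j,\qquad \mu:=\|a\|+\|y\|.
\]
Below, $O$ and $o$ refer to signal norms as $\nu\to0$, uniformly in $\gamma$ and in the exponent. Since $C_j$ and $sC_j$ are bounded on $\Cc$, both $z$ and $\dot z$ are $O(\mu)$. Substituting Lemma 2 in (\ref{lin}) gives
\begin{align}
\dot{\tilde W}&=-\gamma k_wU\varrho,\qquad \varrho=a-z+O(\nu\mu),\label{n1}\\
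\dot a&=Da-\diag(g_j)\varrho+O(\nu\mu),\label{n2}\\
y&=\ell(0)^Ta+y_0+O(\nu\mu).\label{n3}
\end{align}

Call $j$ \emph{fast} if $\gamma k_w\nu^{2j}\ge1/\nu$, and \emph{slow} if $\gamma k_w\nu^{2j}\le\nu$. For fast $j$, the function $1/g_j$ and its derivative are $O(\nu)$. By (\ref{n1}) and (\ref{n2}), $w:=a_j-z_j$ then satisfies $w+\dot w/g_j=O(\nu\mu)$. Taking the inner product with $w$ and using (\ref{parts}) gives
\begin{equation}\label{fast}
a_j=z_j+O(\nu\mu)\qquad\text{for fast }j.
\end{equation}
Let $S$ be a final segment of $\{0,\dots,N-1\}$ consisting of slow indices, and let $D_S$ be the corresponding diagonal block of $D$. Since $D$ is upper triangular, (\ref{n2}) gives
\begin{equation}\label{slow}
(s-D_S)a_S=O(\nu\mu).
\end{equation}

Secondly, consider (a), with $\omega_0$ from Lemma 4. Suppose that there is an exponent in $\Cc$. Take its solution, with $y_0=0$, and normalize it by $\mu=1$. Let $k\le N$ be the number of fast indices. Then all indices in $S=\{k+1,\dots,N-1\}$ are slow.

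Fix $\eta>0$. Since $D_S$ is nilpotent, $(s-D_S)^{-1}$ is bounded on $|s|\ge\eta$. By (\ref{slow}), the part of $a_S$ at these frequencies is $O(\nu)$. On the remaining frequencies, (\ref{slow}) bounds the norm of $D_Sa_S$ by $\eta+O(\nu)$. As $\eta$ is arbitrary, $D_Sa_S=o(1)$. The superdiagonal of $D_S$ has no zero entry, so
\begin{equation}\label{tail}
a_j=o(1)\qquad\text{for }j\ge k+2.
\end{equation}
Only the indices $I:=\{k,k+1\}\cap\{0,\dots,N-1\}$ remain. By (\ref{n3}), (\ref{fast}) and (\ref{tail}), $\Delta_ky=\ell_I(0)^Ta_I+o(1)$. Since $|\Delta_k|\ge\delta$,
\begin{equation}\label{yI}
y=\Delta_k^{-1}\ell_I(0)^Ta_I+o(1).
\end{equation}
On the other hand, $\re\langle\tilde W,\dot{\tilde W}\rangle\ge0$ and (\ref{n1}) give $\re\langle a,a-z\rangle\le O(\nu)$. The indices outside $I$ contribute $o(1)$ to this product, by (\ref{fast}) and (\ref{tail}). Therefore (\ref{yI}) and (\ref{sec}) give
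\[
\|a_I\|^2\le\re\langle a_I,C_Iy\rangle+o(1)\le\tfrac12\|a_I\|^2+o(1).
\]
So $a_I=o(1)$. Then $y=o(1)$ by (\ref{yI}), hence $z=o(1)$, and $a=o(1)$ by (\ref{fast}) and (\ref{tail}). This contradicts $\mu=1$ for small $\nu$, and (a) follows.

Thirdly, consider (b). Choose $h<h_2$ such that $X_h$ has a zero $q_0\in\Cp$, and put $k:=\lfloor\sqrt{h\omega\tau}\rfloor\le N$. By (\ref{lim}) and Hurwitz's theorem, $\Delta_k$ has a zero $s_0$ with $s_0/\omega\to h/q_0$ as $\omega\to\infty$. Choose $c_1$ and $\omega_0$ so that $\re s_0\ge2c_1\omega$ for $\omega\ge\omega_0$, and fix such an $\omega$. As $\Delta_k\to1$ at infinity in $\Cc$, it has finitely many zeros there. Choose $\alpha\in(c_1\omega,\re s_0)$ so that $|\Delta_k|$ is bounded below on $\re s=\alpha$. Set
\[
\gamma:=\nu^{1-2k}/k_w.
\]
Then the indices $j<k$ are fast and all the others are slow.

Suppose that all exponents satisfy $\re\lambda<\alpha$. Apply the input $y_0=1_{[0,1]}$ with zero past. The response solves the unforced equation after time $1+\tau$, so it has finite norm with weight $\alpha$. On $\re s=\alpha$ the matrix $(s-D_S)^{-1}$ is bounded, so (\ref{slow}) gives $a_j=O(\nu\mu)$ for $j\ge k$. Together with (\ref{fast}), this shows $\mu\lesssim\|y\|$ for small $\nu$. Then (\ref{n3}) gives
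\[
\Delta_ky=y_0+y_1,\qquad \|y_1\|\lesssim\nu\|y\|.
\]
The lower bound on $|\Delta_k|$ yields $\|y\|=O(1)$ and $\|y_1\|=O(\nu)$. Now evaluate the Laplace transforms at $s_0$, where the left side vanishes. By the Cauchy--Schwarz inequality,
\[
\Big|\frac{1-e^{-s_0}}{s_0}\Big|\le\frac{\|y_1\|}{\sqrt{2(\re s_0-\alpha)}}=O(\nu).
\]
The left side is positive and independent of $\nu$. For small $\nu$ this is a contradiction, so some exponent satisfies $\re\lambda\ge\alpha>c_1\omega$. \hfill$\Box$

By Lemma 3(i), the quadratic requirement holds for every filter shape $F$ once $k_w>\frac\pi2b^TPb$. When $h_-=h_+<\infty$, the number of parameters that can be carried at all learning rates on slow references is $(1+o(1))\sqrt{h_-\omega\tau}$ as $\omega\to\infty$. By Lemma 3(ii), there is no limit on $N$ at large bandwidth when $k_w<b^TPb/(m_F-1/\sqrt{12})$.

\section{Application to Inverted Pendulum}

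Consider the pendulum $\dot x_1=x_2$, $\dot x_2=W^{*T}\Phi(x)+u$ with the design values of \cite{PPY}:
\[
A=\begin{bmatrix}0&1\\-1.5&-1.3\end{bmatrix},\qquad Q=10I,\qquad \zeta=0.7,\qquad \tau=5.
\]
Then $b^TPb=250/39$ and $G=s^2/(s^2+1.3s+1.5)$. Maximizing the moduli on the imaginary axis gives $\|G\|_\infty<1.112$, $c_F<1.45$ and $m_F<1.277$. Theorem 1(a) applies, with $c_0<1.613$, to the regressor of \cite{PPY} along any periodic $\mathcal C^1$ reference that excites each window.

To vary the number of parameters, let the pendulum turn at a constant speed, $x_r=[\nu t,\nu]^T$. The reference model of \cite{PPY} produces this motion from a ramp input. Model gravity and the cogging torque of the drive by
\[
\Phi(x)=[1,\cos x_1,\sin x_1,\dots,\cos mx_1,\sin mx_1]^T,\qquad N=2m+1.
\]
The reference angle is unbounded, but the error system is periodic, and the regressor is regular. The following statements hold for all sufficiently slow rotations.

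\begin{enumerate}
\item At the bandwidth $\omega=100$ used in \cite{PPY}, the loop is stable for all $\gamma$ and $k_w$ when $m\le4$. This follows from Theorem 1(b), since $2\sqrt2\,c_0<4.57$.
\item For each $k_w\le6.4$, Lemma 3(ii) applies. One sufficiently large bandwidth then gives stability for every $m$ and every $\gamma$, with the permitted speed depending on $m$.
\item For each $k_w\ge10.1$, Lemma 3(i) applies. At every sufficiently large bandwidth, a number of harmonics of order $\sqrt{\omega\tau}$ then makes the loop unstable at some learning rate.
\item As $k_w\to\infty$, both thresholds tend to $h_0(0.7)\approx0.737$. In this limit the asymptotic boundary is $\omega\tau\approx1.36N^2$.
\end{enumerate}

Thus the weight $k_w=6$ chosen in \cite{PPY} lies in the range with no limit on $N$, while twice that weight lies in the range where the quadratic requirement holds.

\section{Conclusion}

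The moving-window MRCLC law has been analyzed with its derivative filter retained. For periodic regressors that excite each window, a finite bandwidth gives exact local exponential convergence at all gains. For slow regular regressors and a large weight factor, the bandwidth needed for stability at all learning rates grows as $N^2/\tau$, and its constant is determined by a scalar delay equation.

The results have definite limits. The region of attraction may depend on the gains and the speed, the constants $\omega_0$ and $\nu_0$ are not explicit, and the destabilizing learning rate grows rapidly as the reference slows down. Laws that filter both sides of the regression do not contain the mismatch studied here. Global behavior, and regressors whose Wronskian has zeros, are not covered by the threshold theorem.

\end{document}
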